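# Uniform Stability of Deterministic Kernel Clustering: From $K$ Centroids to Polynomially Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability has been studied for a spectral relaxation of kernel $k$-means under eigengap assumptions. We determine what it costs for the kernel $k$-means loss itself, assuming only a bounded kernel. An algorithm may return any number of centroids, and its expected risk must be within $\varepsilon$ of that of the best $K$ centroids. Fix $K\ge2$, $\varepsilon\le1/8$ and $1/2<a<1$, and let the sample size $n$ grow. For deterministic algorithms that use only the kernel matrix, we prove that $n^{\Theta(\log K/\varepsilon)}$ centroids are necessary and sufficient for uniform stability $n^{-a}$, where the constant in the lower bound depends on $a$. The upper bound is attained with stability of order $1/n$, and its stability guarantee extends to multiple kernels with stable weights. For deterministic algorithms that may also read coordinates in an infinite-dimensional feature space, a topological argument shows that $n^{\Omega(\log K)}$ centroids are still necessary. This exponent has the optimal order for constant $\varepsilon$. In contrast, a number of centroids independent of $n$ suffices for stability of order $n^{-1/2}$.

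## 1 Introduction

Kernel $k$-means represents a distribution by $K$ centroids in a feature space and charges each point its squared distance to the nearest one. Its excess risk is usually bounded by uniform convergence [1, 3]. Liang *et al.* [9] proposed to use uniform stability [4] instead. They noted that the centroid loss is hard to treat in this way, because of random initialization and of points lying between two centroids. They therefore analyzed a relaxed pairwise loss, for which they gave a stability bound $\mathcal O(Kn^{-3/2})$ when the leading $K+1$ eigenvalues of the kernel matrix are separated. They left milder assumptions as future work.

We ask how far this approach can go when both the relaxation and the eigenvalue assumptions are removed. For $K=1$ the sample mean has stability $\mathcal O(1/n)$. For $K\ge2$, several clusterings may be equally good, and choosing one of them is a known source of instability [2, 14]. A natural remedy is to return extra centroids so that no choice has to be made. The question is how many are needed.

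The number can far exceed the sample size. For example, a deterministic kernel algorithm with stability $\mathcal O(1/n)$ needs at least $n^{7.5-o(1)}$ centroids to come within $0.01$ of the risk of the best *two*. The table gives the general answer for deterministic kernel algorithms, fixed $K\ge2$ and $\varepsilon\le1/8$, and large $n$. The constants $L$ and $L'$ depend only on $K$ and $\varepsilon$.

| Required stability $\gamma$ | Least number of centroids |
|---|---|
| $\gamma\ge L'/\sqrt n$ | bounded in $n$ |
| $\gamma=n^{-a}$ for fixed $a\in(1/2,1)$, or $\gamma=3L/n$ | $n^{\Theta(\log K/\varepsilon)}$ |
| $\gamma<(1-\varepsilon)/n$ | no finite number |

The lower bounds come from symmetry. If $\gamma\sqrt n$ is small, the learned loss is nearly constant on a sphere or a torus, which takes many centroids. The upper bound is harder. Discretizing a principal subspace makes the exponent at least linear in $K$. We instead construct a curved set of dimension $\mathcal O(\log K/\varepsilon)$ that has small risk and is a Lipschitz function of the data, with no eigengap.

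The contributions are as follows.

1) We prove lower bounds on the number of centroids of stable deterministic algorithms, both with and without the restriction to the kernel matrix.

2) We construct a deterministic kernel algorithm with stability of order $1/n$. Its exponent matches the lower bound for kernel algorithms up to an absolute factor, in both $K$ and $\varepsilon$.

3) We show that stable kernel weights make the same algorithm stable for multiple kernel clustering, without eigenvalue assumptions.

Sections 2 and 3 give notation and earlier work. Section 4 defines the problem and the algorithm, Section 5 states the results, and Section 6 concludes. The proofs are in the appendix.

## 2 Notations

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space with closed unit ball $\mathcal B$. We identify a data point with its feature vector in $\mathcal B$. This covers every kernel bounded by $1$ with a separable feature space. A sample is $S=(x_1,\dots,x_n)\in\mathcal B^n$, and $\mathbb P_n$ is its empirical distribution. A sample obtained by replacing $x_i$ is written $S^i$. For two samples, put
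$$W(S,S')=\frac1n\sum_{i=1}^n\|x_i-x_i'\|,$$
so that $W(S,S^i)\le2/n$. We write $B(z,r)$ for a closed ball and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Logarithms are natural unless a base is shown, and $b=\lfloor\log_2K\rfloor$. In Theorem 5.3 and its proof, $\mathcal O(\cdot)$ hides only absolute constants.

## 3 Related Work

**Stability of Clustering.** Ben-David *et al.* [2] identified symmetry as a cause of instability. Rakhlin and Caponnetto [14] showed that, when optimal clusterings are not unique, the empirical $k$-means minimizer typically withstands the replacement of $o(\sqrt n)$ points but not of order $\sqrt n$ points. These results concern a fixed number of clusters. The bounds of [9], and the later consistency result for kernel weights [10], concern the spectral relaxation and assume eigengaps. We know of no earlier bound on the number of centroids that uniform stability requires.

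**The Cost of Stability.** Xu *et al.* [18] showed that sparsity conflicts with uniform stability. Chakraborty *et al.* [6] determined trade-offs between stability and accuracy for mean estimation and regression. Shalev-Shwartz *et al.* [16] showed that learnable problems admit stable *randomized* learners. Our lower bounds measure the cost of giving up randomization.

**Tools.** Our algorithm starts from maximum likelihood over all mixtures [11], which has been used as a convex form of clustering [8]. The role of the local covariance in the splitting of centroids is familiar from deterministic annealing [15]. The set we construct is a softened density ridge. The stability theory of ordinary ridges [7] assumes an eigengap. We pass from local flatness to covering numbers as in [12]. Our topological argument adapts one of Burago *et al.* [5], and the counting of spherical caps is the classical lower bound for approximating a ball by polytopes.

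## 4 Framework

### 4.1 Kernel $k$-means with Extra Centroids

For a nonempty set $C\subset\mathcal B$ and a distribution $\mathbb P$ on $\mathcal B$, define
$$l(x,C)=\inf_{c\in C}\|x-c\|^2,\qquad R(C,\mathbb P)=\int l(x,C)\,d\mathbb P(x),\qquad R_K^*(\mathbb P)=\inf_{|C|\le K}R(C,\mathbb P).$$
This is the unrelaxed loss in Eq. (4) of [9]. It is $4$-Lipschitz in $x\in\mathcal B$, and $4$-Lipschitz in $C$ for the Hausdorff distance.

An *algorithm with $M$ centroids* is a deterministic measurable map $A$ from $\mathcal B^n$ to nonempty subsets of $\mathcal B$ of size at most $M$. We call it

- *$\gamma$-stable* if $|l(x,A(S))-l(x,A(S^i))|\le\gamma$ for all $S$, $S^i$ and $x\in\mathcal B$;
- *$\varepsilon$-accurate* if $\mathbb E_{S\sim\mathbb P^n}R(A(S),\mathbb P)\le R_K^*(\mathbb P)+\varepsilon$ for every $\mathbb P$ on $\mathcal B$;
- a *kernel algorithm* if its centroids are linear combinations of the $x_i$ whose coefficients depend only on the kernel matrix $(\langle x_i,x_j\rangle)_{i,j}$.

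Two samples have the same kernel matrix exactly when they differ by an orthogonal map. Hence $A$ is a kernel algorithm exactly when $A(S)\subset\operatorname{span}S$ and $A(OS)=OA(S)$ for all orthogonal $O$.

### 4.2 The Proposed Method

Given $K\ge2$ and $\varepsilon\in(0,1]$, set
$$\beta=\frac{4\log K}{\varepsilon},\qquad\rho=\frac1{64\beta^2},\qquad\zeta=\frac\rho{16},\qquad\mu=\Big(\frac{\varepsilon\zeta e^{-6\beta}}{96}\Big)^2.$$

**Sample weights.** Let $\kappa(x,c)=\exp(-\beta\|x-c\|^2/2)$, let $\mathcal G$ be its reproducing kernel Hilbert space, and write $\kappa_c=\kappa(\cdot,c)$. Let $\mathcal Z$ be the closed convex hull of $\{\kappa_c:c\in\mathcal B\}$ in $\mathcal G$. Define
$$J_S(Z)=-\frac1n\sum_{i=1}^n\log Z(x_i),\qquad Z_S=\operatorname*{argmin}_{Z\in\mathcal Z}\Big\{J_S(Z)+\frac\mu2\|Z\|_{\mathcal G}^2\Big\},\qquad w_i=\frac1{Z_S(x_i)}.\tag{1}$$
The minimizer exists and is unique by strong convexity.

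**Local means and covariances.** For $c\in\mathcal H$, put
$$q_i(c)=\frac{w_i\kappa(x_i,c)}{\sum_jw_j\kappa(x_j,c)},\qquad m(c)=\sum_iq_i(c)x_i,$$
$$G(c)=\beta\sum_iq_i(c)\,(x_i-m(c))\otimes(x_i-m(c)).\tag{2}$$
Obtain $F(c)$ from $G(c)$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda-1/16,0\}$. Since $\operatorname{Tr}G(c)\le\beta$, the rank of $F(c)$ is at most $16\beta$.

**The candidate set.** For $z\in\mathcal H$, let
$$r(z)=\|z-m(z)\|,\qquad\Psi_z(c)=m(c)+F(c)(z-c).$$
The derivative of $m$ is $G$, so the second term of $\Psi_z$ cancels the directions in which $m$ fails to contract. If $r(z)<\zeta$, then $\Psi_z$ has a unique fixed point $\psi(z)$ in $B(z,\rho)$, by Lemma A.2. Define
$$t(z)=\begin{cases}(1-r(z)/\zeta)\,\psi(z),&r(z)<\zeta,\\0,&\text{otherwise},\end{cases}\qquad T_S=\{\lambda t(z):\lambda\in[0,1],\ z\in\mathcal H\}.\tag{3}$$
The factor $1-r(z)/\zeta$ lets candidates appear and disappear through the origin as the sample changes.

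---

**Algorithm 1** Stable kernel $k$-means

**Require:** Sample $S$, cluster number $K$, accuracy $\varepsilon$.

1. Define the weights by Eq. (1) and the map $t$ by Eq. (3).
2. List the points $\lambda t(\sum_iu_ix_i)$ for rational $(\lambda,u)\in[0,1]\times\mathbb R^n$, in an order fixed in advance.
3. Keep a point if its distance from every previously kept point exceeds $1/n$.

**Ensure:** The set $A(S)$ of kept points.

---

We show that only finitely many points are kept. The construction serves to show that the lower bound is attained, and we make no claim about running time.

## 5 Theoretical Analysis

### 5.1 The Number of Centroids on a Single Kernel

We begin with the lower bound for kernel algorithms.

**Theorem 5.1.** *Let $K\ge2$, $0<\varepsilon\le1/8$, $s=\gamma\sqrt n\in(0,1]$ and $d=\lfloor b/(\pi\varepsilon)\rfloor$. Every $\gamma$-stable, $\varepsilon$-accurate kernel algorithm with $M$ centroids satisfies*
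$$M\ge\left(\frac{\varepsilon}{72\,s\sqrt{d\log(3/s)}}\right)^{(d-1)/2}.$$

The hard distribution is uniform on the unit sphere of $\mathbb R^d$. An algorithm that reads coordinates could break its symmetry by a fixed rule. The next theorem shows that no rule works for all distributions.

**Theorem 5.2.** *Let $K\ge2$, $0<\varepsilon\le1/8$ and $s=\gamma\sqrt n\in(0,1]$. Every $\gamma$-stable, $\varepsilon$-accurate algorithm with $M$ centroids satisfies*
$$M\ge\left(\frac1{600\,s\sqrt{b^3\log(3/s)}}\right)^{b/20}.$$

**Remark 1.** Both proofs use only unit feature vectors, so they respect the assumption in [9] that the kernel has a constant diagonal. Both need determinism. Indeed, exact $k$-means on a random subsample of size $\mathcal O(K^2/\varepsilon^2)$ is $\varepsilon$-accurate with $K$ centroids [3]. Its loss, averaged over the subsample, has stability $\mathcal O(K^2/(\varepsilon^2n))$.

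The following theorem gives the matching construction.

**Theorem 5.3.** *Let $K\ge2$, $0<\varepsilon\le1$ and $\beta=4\log K/\varepsilon$. Algorithm 1 is a kernel algorithm. There is $L=e^{\mathcal O(\beta)}$ such that, for all $n$, all $S,S'\in\mathcal B^n$ and all $x\in\mathcal B$:*

1. $|A(S)|\le e^{\mathcal O(\beta^5)}\,n^{66\beta}$;
2. $|l(x,A(S))-l(x,A(S'))|\le L\,(W(S,S')+1/n)$;
3. $R(A(S),\mathbb P_n)\le R_K^*(\mathbb P_n)+3\varepsilon/4+4/n$.

*In particular, it is $(3L/n)$-stable, and it is $\varepsilon$-accurate when $n\ge4(3L+4)/\varepsilon$.*

Let $M_n(\gamma)$ be the least number of centroids of a $\gamma$-stable, $\varepsilon$-accurate algorithm. Let $M_n^{\rm ker}(\gamma)\ge M_n(\gamma)$ be the same quantity for kernel algorithms. Since $(d-1)/2\ge b/(8\pi\varepsilon)$, the three theorems give our main result.

**Corollary 5.4.** *Fix $K\ge2$, $0<\varepsilon\le1/8$ and $1/2<a<1$. As $n\to\infty$,*
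$$\frac{(a-\frac12)\lfloor\log_2K\rfloor}{8\pi\varepsilon}-o(1)\ \le\ \frac{\log M_n^{\rm ker}(n^{-a})}{\log n}\ \le\ \frac{264\log K}{\varepsilon}+o(1),$$
$$\frac{\log M_n(n^{-a})}{\log n}\ \ge\ \frac{(a-\frac12)\lfloor\log_2K\rfloor}{20}-o(1).$$
*The same bounds hold with $a=1$ when $n^{-a}$ is replaced by $3L/n$.*

**Remark 2.** Suppose a kernel algorithm has stability $n^{-a}$ for some $a>1/2$, and its worst-case excess risk tends to zero at any rate. Theorem 5.1 then applies for every fixed $\varepsilon\le1/8$. Its number of centroids therefore grows faster than every polynomial in $n$.

Both ends of the range of $a$ are real thresholds.

**Proposition 5.5.** *Let $K\ge2$ and $0<\varepsilon<1$.*

1. *If $\gamma<(1-\varepsilon)/n$, no algorithm with finitely many centroids is both $\gamma$-stable and $\varepsilon$-accurate.*
2. *There are $L',M',n_0$, depending only on $K$ and $\varepsilon$, such that $M_n^{\rm ker}(L'/\sqrt n)\le M'$ for all $n\ge n_0$.*

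**Remark 3.** Thus the rate $n^{-3/2}$ in Theorem 5.2 of [9] cannot carry over to the centroid loss. There is no contradiction, since that theorem concerns another loss and assumes eigengaps. Its exponent also reflects a normalization. The functions in Eq. (9) of [9] interpolate unit eigenvectors, so their squared norm in $L^2(\mathbb P_n)$ is $1/n$.

### 5.2 Stability on Multiple Kernels

Let $\phi_1,\dots,\phi_V$ be base feature maps of norm at most $1$. For $\alpha$ in the simplex, let $\phi_\alpha=(\alpha_1\phi_1,\dots,\alpha_V\phi_V)$, viewed as a map into $\mathcal B$. In this subsection $x$ and $S$ denote raw data. Theorem 5.4 of [9] derives stability of the relaxed loss from stability of the weights, assuming eigengaps for every $\alpha$. With extra centroids, the same principle holds for the original loss without that assumption.

**Corollary 5.6.** *Suppose a measurable rule for the weights satisfies $\|\alpha(S)-\alpha(S^i)\|_2\le\eta$ for all $S,S^i$. Run Algorithm 1 on $\phi_{\alpha(S)}(S)$. Then the loss*
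$$l\big(\phi_{\alpha(S)}(x),A(\phi_{\alpha(S)}(S))\big)$$
*has uniform stability $\gamma=(L+4)\eta+3L/n$. Its expectation at a fresh point exceeds the expected optimal empirical $K$-centroid risk in the learned feature space by at most $3\varepsilon/4+4/n+\gamma$.*

## 6 Conclusions and Future Work

For deterministic kernel algorithms, we have found the order of the exponent in the number of centroids needed for stability $n^{-a}$, with fixed $1/2<a<1$ and $\varepsilon\le1/8$. Two questions remain. The first is the exact exponent, including its dependence on $a$. The second concerns algorithms that read coordinates, for which our bounds agree in $K$ but differ by a factor of order $1/\varepsilon$. Replacing the torus in our proof by the rotation group would be the natural approach, but the topological statement this needs is false in general [5].

# A Proofs

## A.1 Proof of Theorem 5.1

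Both lower bounds use the following lemma.

**Lemma A.1.** *Let $A$ be $\gamma$-stable with $s=\gamma\sqrt n\in(0,1]$. For any $\mathbb P$, put $\bar l(x)=\mathbb E_{S\sim\mathbb P^n}l(x,A(S))$. If $X$ is a set of unit vectors in a $D$-dimensional subspace, then some sample $S$ satisfies*
$$\sup_{x\in X}|l(x,A(S))-\bar l(x)|\le9s\sqrt{D\log(3/s)}.$$

*Proof.* Take an $s$-net of $X$ with at most $(3/s)^D$ points, and let $u=s\sqrt{D\log(3/s)}\ge s$. For each $x$, the bounded differences inequality [17] gives
$$\Pr\{|l(x,A(S))-\bar l(x)|>u\}\le2e^{-2u^2/(n\gamma^2)}=2(3/s)^{-2D}.$$
These probabilities sum over the net to at most $2/3$. So for some $S$ the deviation is at most $u$ on the net. Both functions are $4$-Lipschitz, so it is at most $u+8s\le9u$ on $X$. $\square$

*Proof of Theorem 5.1.* Put $\tau=9s\sqrt{d\log(3/s)}$. We may assume $\tau<\varepsilon/8$, since otherwise the claim is trivial. Note that $d\ge2b$. Let $\mathbb P$ be uniform on the unit sphere $X$ of $\mathbb R^d\subset\mathcal H$.

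Let $\nu$ be the mean absolute value of one coordinate under $\mathbb P$. Decomposing a standard Gaussian vector into its length and direction gives $\nu\ge\sqrt{2/(\pi d)}$, and clearly $\nu\le d^{-1/2}$. Consider the $2^b\le K$ centroids whose first $b$ coordinates are $\pm\nu$ and whose other coordinates vanish. Their risk is $1-b\nu^2\le1-2\varepsilon$.

Since $A$ commutes with rotations, $\bar l$ is constant on $X$. Write this constant as $1-g$. Accuracy gives $g\ge\varepsilon$. By Lemma A.1, some output $C=A(S)$ satisfies
$$\Big|\max_{c\in C}\big(2\langle x,c\rangle-\|c\|^2\big)-g\Big|\le\tau\qquad\text{for all }x\in X.\tag{4}$$

Fix $x\in X$, let $c$ attain the maximum, and let $p$ be the projection of $c$ onto $\mathbb R^d$. Then $2\|p\|\ge g-\tau\ge\varepsilon/2$. Applying Eq. (4) at $x$ and at $y=p/\|p\|$ gives
$$\|p\|\,\|x-y\|^2=2\langle y,c\rangle-2\langle x,c\rangle\le2\tau.$$
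Thus $\|x-y\|\le\delta:=\sqrt{8\tau/\varepsilon}$, where $y$ depends only on $c$. It follows that $M$ balls of radius $\delta$ cover $X$.

Each ball covers at most a fraction $\delta^{d-1}$ of $X$. Indeed, the covered part lies on the boundary of the intersection of that ball with the unit ball, and surface area is monotone for nested convex bodies. Hence $M\ge\delta^{-(d-1)}$, which is the claim. $\square$

## A.2 Proof of Theorem 5.2

*Proof.* Put $\tau=10s\sqrt{2b\log(3/s)}$. It suffices to prove $M\ge(40b\tau)^{-b/20}$, and we may assume $40b\tau<1$.

**A family of distributions.** Let $N$ be an integer to be chosen, and regard $(\mathbb C^N)^b$ as a real subspace of $\mathcal H$. Let $v=(v_1,\dots,v_b)$ range over tuples of unit vectors in $\mathbb C^N$, and put $x(v)=v/\sqrt b$. The torus $\mathbb T^b=\{z\in\mathbb C^b:|z_j|=1\}$ acts by $zv=(z_1v_1,\dots,z_bv_b)$.

To sample from $\mathbb P_v$, draw $z$ uniformly from $\mathbb T^b$. Then draw a uniform unit vector of $(\mathbb C^N)^b$ within distance $s$ of $x(zv)$. We have $\mathbb P_{zv}=\mathbb P_v$, and $v\mapsto\mathbb P_v$ is continuous in total variation. Consequently
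$$f(v)=\mathbb E_{S\sim\mathbb P_v^n}\,l(x(v),A(S))$$
is continuous, even if $A$ is not. Also $f(zv)=\mathbb E_{S\sim\mathbb P_v^n}l(x(zv),A(S))$, so $z\mapsto f(zv)$ is $4$-Lipschitz.

**An orbit on which $f$ is nearly constant.** The Fejér means of $4$-Lipschitz functions on $\mathbb T^b$ converge uniformly, at a rate depending only on $b$. Hence there is a finite set $\Lambda\subset\mathbb Z^b\setminus\{0\}$, depending only on $b$ and $s$, with the following property. Any such function whose Fourier coefficients vanish on $\Lambda$ is everywhere within $s$ of its mean. Take $N=|\Lambda|+1$.

For $\chi\in\Lambda$, let $f_\chi(v)=\int f(zv)z^{-\chi}\,dz$, with normalized Haar measure. Then $f_\chi(zv)=z^\chi f_\chi(v)$. So $f_\chi$ is a continuous section of a complex line bundle over $(\mathbb{CP}^{N-1})^b$. The cohomology ring of this space is $\mathbb Z[y_1,\dots,y_b]/(y_1^N,\dots,y_b^N)$, where the $y_j$ are the hyperplane classes. The first Chern class of the bundle is $\sum_j\chi_jy_j$.

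The direct sum of these bundles has top Chern class
$$\prod_{\chi\in\Lambda}\sum_{j=1}^b\chi_jy_j.$$
This is a nonzero polynomial of degree less than $N$, so it is nonzero in the ring. A complex bundle with a nowhere vanishing section has zero top Chern class [13]. Therefore the $f_\chi$ have a common zero $v$. Fix it, and write $1-g$ for the mean of $f(zv)$ over $z$. Then $|f(zv)-(1-g)|\le s$ for all $z$.

**Accuracy.** The $2^b$ centroids $\frac2\pi x(\sigma v)$, $\sigma\in\{\pm1\}^b$, have average loss $1-4/\pi^2$ on the orbit $X=\{x(zv):z\in\mathbb T^b\}$. Hence $R_K^*(\mathbb P_v)\le1-4/\pi^2+4s$. The expected risk of $A$ is at least $1-g-4s$. Since $10s\le\tau<1/40$,
$$g-\tau\ge\frac4{\pi^2}-\frac18-8s-\tau\ge\frac15.$$
By Lemma A.1 with $D=2b$, some output $C$ satisfies Eq. (4) for the present $X$, $g$ and $\tau$.

**Counting centroids.** Suppose $c\in C$ attains the maximum in Eq. (4) at $x(zv)$. Write the projection of $c$ onto $\operatorname{span}X$ as $(p_1v_1,\dots,p_bv_b)$, with $p_j\in\mathbb C$. Then
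$$\frac15\le2\langle x(zv),c\rangle-\|c\|^2\le\sum_{j=1}^b\Big(\frac{2|p_j|}{\sqrt b}-|p_j|^2\Big).$$
Each term is at most $1/b$. The terms with $|p_j|<1/(20\sqrt b)$ sum to at most $1/10$. So the set $I$ of remaining indices has at least $b/10$ elements.

Let $z_j^*=p_j/|p_j|$, with $z_j^*=1$ if $p_j=0$. Applying Eq. (4) at $x(zv)$ and at $x(z^*v)$ gives
$$\frac1{\sqrt b}\sum_j|p_j|\,|z_j-z_j^*|^2\le2\tau.$$
Thus $|z_j-z_j^*|\le\sqrt{40b\tau}$ for all $j\in I$. Both $I$ and $z^*$ depend only on $c$. So $c$ attains the maximum on a set of Haar measure at most $(40b\tau)^{|I|/2}\le(40b\tau)^{b/20}$. At most $M$ such sets cover $\mathbb T^b$, which proves the bound. $\square$

## A.3 Proof of Theorem 5.3

We use four lemmas. Note that $\beta>2$ and that $1/\varepsilon$, $1/\zeta$ and $1/\mu$ are all $e^{\mathcal O(\beta)}$. We have $\|\kappa_x-\kappa_{x'}\|_{\mathcal G}\le\sqrt\beta\|x-x'\|$. Every $Z\in\mathcal Z$ has $\|Z\|_{\mathcal G}\le1$, is $\sqrt\beta$-Lipschitz, and takes values in $[e^{-2\beta},1]$ on $\mathcal B$. In particular, $1\le w_i\le e^{2\beta}$.

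The derivative of $q_i$ in direction $h$ is $\beta q_i\langle x_i-m,h\rangle$. It follows that
$$\partial_hm=Gh,\qquad\partial_hG=\beta^2\sum_iq_i\langle x_i-m,h\rangle\,(x_i-m)\otimes(x_i-m).$$
Since $\sum_iq_i\|x_i-m\|^2\le1$, we get $\|\partial_hG\|_F\le2\beta^2\|h\|$.

Applying a $1$-Lipschitz function $\theta$ to eigenvalues does not increase Hilbert–Schmidt distances. This follows from the identity
$$\|\theta(G)-\theta(G')\|_F^2=\sum_{i,j}(\theta(\lambda_i)-\theta(\lambda_j'))^2\langle u_i,u_j'\rangle^2$$
for eigenbases $(u_i)$ and $(u_j')$. Therefore, for all $c,c'$,
$$\|m(c')-m(c)-G(c)(c'-c)\|\le\beta^2\|c'-c\|^2,\qquad\|F(c')-F(c)\|_F\le2\beta^2\|c'-c\|.\tag{5}$$

**Lemma A.2.** *If $r(z)<\zeta$, then $\Psi_z$ is a $\frac18$-contraction of $B(z,\rho)$ into itself, and $\|\psi(z)-z\|\le\frac87r(z)$. Moreover, $T_S\subset\mathcal B\cap\operatorname{span}S$, and the points listed in Algorithm 1 are dense in $T_S$.*

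*Proof.* For $c,c'\in B(z,\rho)$, the difference $\Psi_z(c')-\Psi_z(c)$ equals
$$\big[m(c')-m(c)-G(c)(c'-c)\big]+(G(c)-F(c))(c'-c)+(F(c')-F(c))(z-c').$$
By Eq. (5), its norm is at most
$$\Big(2\beta^2\rho+\frac1{16}+2\beta^2\rho\Big)\|c'-c\|=\frac18\|c'-c\|.$$
Also $\|\Psi_z(z)-z\|=r(z)<\rho/16$. The first assertion follows from the contraction principle. It gives
$$\|\psi(z)-m(z)\|\le\tfrac{15}7r(z),\qquad\|\psi(z)\|\le1+r(z)/\zeta\le2.\tag{6}$$
Hence $\|t(z)\|\le1$.

Let $E=\operatorname{span}S$, and let $z_0$ be the projection of $z$ onto $E$. We have $m(z)=m(z_0)\in E$. Every $F(c)$ has range in $E$ and vanishes on $E^\perp$. Thus $r(z_0)\le r(z)$, $\Psi_{z_0}=\Psi_z$, and $\psi(z)\in E\cap B(z_0,\rho)$. By uniqueness, $\psi(z)=\psi(z_0)$. So $t(z)$ lies on the segment from $0$ to $t(z_0)$, and it suffices to take $z\in E$ in Eq. (3).

It remains to check that $t$ is continuous. If $r(z)<\zeta$ and $z'$ is close to $z$, then $\psi(z)\in B(z',\rho)$, so
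$$\|\psi(z')-\psi(z)\|\le\tfrac87\|\Psi_{z'}(\psi(z))-\psi(z)\|\le\tfrac87\beta\|z'-z\|.$$
At all other points, continuity follows from $\|t(z)\|\le2\max\{1-r(z)/\zeta,0\}$. $\square$

**Lemma A.3.** *Let $t,t'$ be the maps built from $S,S'$. Then $\sup_z\|t(z)-t'(z)\|\le e^{\mathcal O(\beta)}W(S,S')$.*

*Proof.* Write $W=W(S,S')$, and use primes for objects built from $S'$. Since $\nabla J_S(Z)=-\frac1n\sum_i\kappa_{x_i}/Z(x_i)$, every $Z\in\mathcal Z$ satisfies
$$\|\nabla J_S(Z)-\nabla J_{S'}(Z)\|_{\mathcal G}\le2\sqrt\beta e^{4\beta}W.$$
Adding the two optimality conditions for Eq. (1), and using convexity of $J_S$, gives
$$\mu\|Z_S-Z_{S'}\|_{\mathcal G}^2\le\langle\nabla J_S(Z_{S'})-\nabla J_{S'}(Z_{S'}),\,Z_{S'}-Z_S\rangle_{\mathcal G}.$$
Hence $\|Z_S-Z_{S'}\|_{\mathcal G}\le e^{\mathcal O(\beta)}W$, and
$$\frac1n\sum_i|w_i-w_i'|\le e^{4\beta}\big(\|Z_S-Z_{S'}\|_{\mathcal G}+\sqrt\beta\,W\big)\le e^{\mathcal O(\beta)}W.$$

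For $\|c\|\le2$, consider the averages over $i$ of $w_i\kappa(x_i,c)$ times $1$, $x_i$ and $x_i\otimes x_i$. Each has norm at most $e^{2\beta}$ and changes by at most $e^{\mathcal O(\beta)}W$ when $S$ is replaced by $S'$. The first is at least $e^{-9\beta/2}$. Taking quotients yields
$$\Delta:=\sup_{\|c\|\le2}\big(\|m(c)-m'(c)\|+\|G(c)-G'(c)\|_F\big)\le e^{\mathcal O(\beta)}W.$$

Fix $z$. If $r(z)$ and $r'(z)$ are both at least $\zeta$, then $t(z)=t'(z)=0$. Otherwise $B(z,\rho)\subset2\mathcal B$ and $|r(z)-r'(z)|\le\Delta$. If exactly one of them is below $\zeta$, Eq. (6) gives $\|t(z)-t'(z)\|\le2\Delta/\zeta$.

If both are below $\zeta$, the contractions $\Psi_z$ and $\Psi_z'$ differ by at most $\Delta$ on $B(z,\rho)$. Their fixed points then differ by at most $\frac87\Delta$, so $\|t(z)-t'(z)\|\le2\Delta/\zeta+\frac87\Delta$. $\square$

**Lemma A.4.** $R(T_S,\mathbb P_n)\le R_K^*(\mathbb P_n)+3\varepsilon/4$.

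*Proof.* Minimize $J_S$, with no penalty, over all finite mixtures of the functions $\kappa_c$, $c\in\mathcal H$. Projecting $c$ onto the convex hull of $S$ does not decrease any $\kappa(x_i,c)$. For atoms in that hull, the vectors $(Z(x_i))_{i\le n}$ form the convex hull of a compact subset of $(0,1]^n$. So a minimizer $Z^*$ exists whose set $C^*$ of atoms of positive weight is finite and lies in $\mathcal B$. By continuity, $Z^*$ also minimizes $J_S$ over $\mathcal Z$.

We have $Z^*(x)\le e^{-\beta l(x,C^*)/2}$. The uniform mixture on any set $C$ of at most $K$ points is at least $K^{-1}e^{-\beta l(x,C)/2}$. Comparing their values of $J_S$ gives
$$R(C^*,\mathbb P_n)\le R_K^*(\mathbb P_n)+\frac{2\log K}\beta=R_K^*(\mathbb P_n)+\frac\varepsilon2.\tag{7}$$

We now show that $C^*$ is close to $T_S$. The function $-\log$ is $1$-strongly convex on $(0,1]$. Optimality of $Z^*$ and of $Z_S$ therefore gives
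$$\frac1{2n}\sum_i\big(Z_S(x_i)-Z^*(x_i)\big)^2\le J_S(Z_S)-J_S(Z^*)\le\frac\mu2.$$
With $w_i^*=1/Z^*(x_i)$, it follows that $\frac1n\sum_i|w_i-w_i^*|\le e^{4\beta}\sqrt\mu$.

Let $c\in C^*$. Differentiating $J_S$ in the position of this atom gives $\sum_iw_i^*\kappa(x_i,c)(x_i-c)=0$. Hence
$$r(c)=\frac{\big\|\sum_i(w_i-w_i^*)\kappa(x_i,c)(x_i-c)\big\|}{\sum_iw_i\kappa(x_i,c)}\le2e^{6\beta}\sqrt\mu=\frac{\varepsilon\zeta}{48}.$$
By Lemma A.2 and Eq. (6), $\|t(c)-c\|\le\frac87r(c)+2r(c)/\zeta\le\varepsilon/16$. Thus $l(x,T_S)\le l(x,C^*)+\varepsilon/4$ on $\mathcal B$. Combine this with Eq. (7). $\square$

**Lemma A.5.** *The set $T_S$ is covered by $e^{\mathcal O(\beta^5)}n^{66\beta}$ balls of radius $1/(2n)$.*

*Proof.* Let $Y=\{\psi(z):r(z)<\zeta\}$, which is nonempty by the preceding proof. Let $\mathcal N(\delta)$ be the least number of balls of radius $\delta$, centered in $Y$, that cover $Y$.

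**The scale $\rho$.** For $\|c\|\le2$ we have $q_i(c)\le e^{7\beta}/n$. Let $\xi$ be a standard Gaussian vector in $\operatorname{span}S$. For $u>0$, two applications of Jensen's inequality give
$$\mathbb E\sup_{\|c\|\le2}\langle\xi,m(c)\rangle\le\frac1u\,\mathbb E\log\Big(\frac{e^{7\beta}}n\sum_ie^{u\langle\xi,x_i\rangle}\Big)\le\frac{7\beta}u+\frac u2.$$
So $m(2\mathcal B)$ has Gaussian width at most $\sqrt{14\beta}$. Sudakov's inequality [17] states that a set of Gaussian width $\omega$ is covered by $\exp(\mathcal O(\omega^2/\delta^2))$ balls of radius $\delta$. Apply it with $\delta=\rho/4$. By Eq. (6), every point of $Y$ is within $\rho/4$ of $m(2\mathcal B)$. Recentering the enlarged balls in $Y$ gives $\mathcal N(\rho)\le e^{\mathcal O(\beta^5)}$.

**Smaller scales.** Let $c=\psi(z)$ and $c'=\psi(z')$ with $\|c'-c\|\le\rho$. Let $Q$ be the orthogonal projection onto the null space of $F(c)$. Then $QF(c)=0$ and $\|QG(c)\|_{op}\le1/16$. The two fixed point equations give
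$$Q(c'-c)=Q\big(m(c')-m(c)\big)+Q\big(F(c')-F(c)\big)(z'-c').$$
By Eq. (5),
$$\|Q(c'-c)\|\le\Big(\frac1{16}+\beta^2\rho+2\beta^2\rho\Big)\|c'-c\|\le\frac18\|c'-c\|.$$

So for $\delta\le\rho$, the set $Y\cap B(c,\delta)$ lies within $\delta/8$ of a ball of radius $\delta$ in the affine space $c+\operatorname{range}F(c)$. This space has dimension at most $16\beta$, so that ball has a $\delta/8$-net of size at most $17^{16\beta}$. We obtain a cover of $Y\cap B(c,\delta)$ by as many balls of radius $\delta/4$. Recentering them in $Y$ shows that
$$\mathcal N(\delta/2)\le17^{16\beta}\mathcal N(\delta).$$
Since $\rho\le1/4$, iterating $\lceil\log_2n\rceil$ times gives $\mathcal N(1/(4n))\le e^{\mathcal O(\beta^5)}n^{16\beta\log_217}$.

Finally, $T_S\subset\{\lambda c:\lambda\in[0,1],\,c\in Y\}$ and $Y\subset2\mathcal B$. Rounding $\lambda$ to a multiple of $1/(8n)$ adds at most $1/(4n)$ to the radius and a factor $8n+1$ to the count. The claim follows from $16\beta\log_217+1\le66\beta$. $\square$

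*Proof of Theorem 5.3.* The kept points are more than $1/n$ apart, so Lemma A.5 gives part 1. By Lemma A.2, they form a $1/n$-net of $T_S$. Hence
$$0\le l(x,A(S))-l(x,T_S)\le4/n.$$
Lemma A.3 bounds the Hausdorff distance between $T_S$ and $T_{S'}$, which gives part 2. Lemma A.4 gives part 3.

Each listed point depends continuously on $S$, so the selection is measurable. Every step commutes with orthogonal maps, and $A(S)\subset\operatorname{span}S$. Thus $A$ is a kernel algorithm.

Part 2 gives stability $\gamma=3L/n$. Exchanging a sample point with an independent test point, as in [4], gives $\mathbb ER(A(S),\mathbb P)\le\mathbb ER(A(S),\mathbb P_n)+\gamma$. Also $\mathbb ER_K^*(\mathbb P_n)\le R_K^*(\mathbb P)$. So the expected excess risk is at most $3\varepsilon/4+(3L+4)/n$. $\square$

## A.4 Proof of Proposition 5.5

*Proof of part 1.* Fix any sample $S_0$ and a unit vector $x$ orthogonal to the finite set $A(S_0)$. Then $l(x,A(S_0))\ge1$. Accuracy for the point mass at $x$ gives $l(x,A(x,\dots,x))\le\varepsilon$. The two samples differ in at most $n$ places, so $n\gamma\ge1-\varepsilon$. $\square$

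*Proof of part 2.* Fix $\delta\in(0,1)$ and an integer $J$, to be chosen below. Let $n\ge2J$ and $N=\lfloor n/(2J)\rfloor$. Split the first $JN$ vectors $(x_{2i-1}-x_{2i})/\sqrt2$ into $J$ blocks of size $N$. Let $\xi_j$ be the sum over block $j$, divided by $\sqrt N$. For $u\in\mathbb R^J$, put $\Xi u=J^{-1/2}\sum_ju_j\xi_j$.

Fix a finite $\delta$-net inside the ball of radius $\delta^{-1/2}$ in $\mathbb R^J$. Return the projections onto $\mathcal B$ of the points $\bar x+\Xi u$, where $\bar x$ is the sample mean and $u$ ranges over the net. This is a kernel algorithm whose number of centroids depends only on $J$ and $\delta$. Replacing one sample point moves each centroid by at most $2/n+\sqrt{2/(\delta JN)}$. Since $JN\ge n/4$, the stability is $\mathcal O((\delta n)^{-1/2})$.

To prove accuracy, let $\Sigma$ be the covariance of $\mathbb P$, so that $\operatorname{Tr}\Sigma\le1$. The $\xi_j$ are independent and centered, with covariance $\Sigma$. Expanding the fourth moment gives $\mathbb E\|\xi_j\|^4\le3$. Hence $\hat\Sigma=\Xi\Xi^*$ satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F\le\sqrt{3/J}$.

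Take any set $C$ of at most $K$ centroids, and partition $\mathcal B$ by nearest centroid. Let $p_j>0$ be the masses of the cells and $c_j$ their conditional means. Any output $C'$ satisfies
$$R(C',\mathbb P)\le R(C,\mathbb P)+\sum_jp_j\,l(c_j,C').$$
Cells with $p_j<\delta$ contribute at most $4K\delta$ to the sum.

For any other cell, Cauchy–Schwarz gives $|\langle c_j-\mathbb Ex,y\rangle|\le p_j^{-1/2}\|\Sigma^{1/2}y\|$ for all $y$. By the Riesz representation theorem, $c_j-\mathbb Ex=\Sigma^{1/2}h$ with $\|h\|\le p_j^{-1/2}$. By polar decomposition, $\hat\Sigma^{1/2}h=\Xi u$ for some $u$ with $\|u\|\le\|h\|\le\delta^{-1/2}$. Operator monotonicity of the square root gives $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{op}^2\le\|\hat\Sigma-\Sigma\|_F$. Rounding $u$ to the net, we obtain
$$l(c_j,C')\le3\Big(\|\bar x-\mathbb Ex\|^2+\frac{\|\hat\Sigma-\Sigma\|_F}{p_j}+\delta^2\operatorname{Tr}\hat\Sigma\Big).$$
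The expected excess risk is therefore at most
$$4K\delta+\frac3n+3K\sqrt{3/J}+3\delta^2.$$
This is at most $\varepsilon$ for small $\delta$, large $J$ and all large $n$, with choices depending only on $K$ and $\varepsilon$. $\square$

## A.5 Proof of Corollary 5.6

*Proof.* For all $x$, we have $\|\phi_\alpha(x)-\phi_{\alpha'}(x)\|\le\|\alpha-\alpha'\|_2$. Replacing one sample point thus moves the test feature by at most $\eta$, and moves the sample of features by at most $\eta+2/n$ in the distance $W$. By part 2 of Theorem 5.3, the loss changes by at most $4\eta+L(\eta+3/n)$. The risk bound follows from part 3 and the exchange argument at the end of Section A.3. $\square$
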